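\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,xspace}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\alg}{\textsf{EquFL}\xspace}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fs}{\mathcal{F}_{\mathrm{syn}}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\title{One Step, One Function: A Short Convergence Proof for Calibrated Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, a server can counteract bias by adding the gradient of a fairness loss to the clients' aggregated update. Yu et al.\ introduced this method under the name \alg. Their main theorem bounds its excess training loss after $T$ rounds by an explicit quantity of order $1/T$, and its proof takes two auxiliary lemmas and about sixty displayed lines. In this work, we prove the theorem in under ten displayed lines, directly from the definitions of strong convexity and smoothness. We treat each round as one gradient step on one function, whose value at the current model then cancels. The resulting bound is sharper, as it has no client heterogeneity term, and it holds under a weaker step-size condition than the original proof needs. We also shorten the proof of the companion fairness theorem and show that the excess loss is in fact of order $1/T^2$.
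\end{abstract}

\begin{IEEEkeywords}
Federated learning, Fairness, Convergence analysis
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, a server trains a model from updates that clients compute on their private data. Such a model may treat demographic groups unequally. Yu et al.~\cite{yu} address this with \alg, in which the server adds a \emph{calibrated update}, namely the gradient of a fairness loss on a synthetic dataset. Their main result~\cite[Theorem~1]{yu} says that, with suitably decaying weights, this correction does not prevent convergence to the minimizer of the training loss. A second result~\cite[Theorem~2]{yu} says that a calibrated step ends at a lower fairness loss than an uncalibrated step from the same model.

The convergence proof in~\cite{yu}, the only one we know of, keeps the clients and the server apart. It splits the change in squared distance to the optimum into four terms, bounds them through the individual losses, and regroups the results. This accounts for most of its length, and it leaves a heterogeneity term in the final bound.

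\myparatight{Our contribution}We show that the splitting can be skipped. The aggregated and calibrated updates together form the gradient of a single function. One lower bound and one upper bound on this function give the required recursion, with no auxiliary lemma and no outside result.

\myparatight{Theory}We obtain the bound of~\cite{yu} for every $T$, with a constant that is never larger. One hypothesis needs comment. The proof in~\cite{yu} uses an upper bound on the step size, which is stated in its Lemma~2 but left out of its Theorem~1. We state a weaker upper bound explicitly, and show in Section~\ref{sec:discussion} that some such bound is necessary.

The paper contains three results:
\begin{itemize}
\item A short proof of the convergence theorem for \alg, which also removes the heterogeneity term.
\item A short proof of the fairness theorem.
\item An $O(1/T^2)$ bound, of optimal order, from the same one-step inequality.
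\end{itemize}

\section{Preliminaries and Related Work}

\subsection{Federated Learning with Calibrated Updates}

We use the notation of~\cite{yu}. Client $i\in\{1,\dots,n\}$ has a loss $\cL_i$ on $\mathbb{R}^d$ and a weight $\alpha_i\ge0$, with $\sum_i\alpha_i=1$. The global loss $\cL=\sum_i\alpha_i\cL_i$ has minimizer $\w^*$. The fairness loss is $\cF$ on the clients' data and $\Fs$ on the server's fixed synthetic data. All losses are differentiable and bounded below, and a star on a loss denotes its infimum.

As in the proofs of~\cite{yu}, every client sends $\nabla\cL_i(\w^t)$ in round $t$, and the server aggregates by FedAvg, obtaining $\nabla\cL(\w^t)$. The models before and after calibration are
\begin{equation}\label{eq:update}
\begin{aligned}
\vv^{t+1}&=\w^t-\eta_t\nabla\cL(\w^t),\\
\w^{t+1}&=\vv^{t+1}-\eta_t\gamma_t\nabla\Fs(\w^t).
\end{aligned}
\end{equation}
The model $\w^1$ is arbitrary. For constants $\varpi>0$ and $\varsigma>-1$, the schedules are
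\begin{equation}\label{eq:schedule}
\eta_t=\frac{\varpi}{t+\varsigma},\qquad \gamma_t=\frac{1}{t+\varsigma}.
\end{equation}

\subsection{The Known Guarantee}

Put $\theta=\|\w^1-\w^*\|^2$ and
\[
\Gamma_1=\cL^*-\sum_i\alpha_i\cL_i^*,\qquad \Gamma_2=\Fs(\w^*)-\Fs^*.
\]
Both are nonnegative, since $\cL^*=\sum_i\alpha_i\cL_i(\w^*)$. For $\mu$-strongly convex, $\rho$-smooth losses and $\varpi>1/\mu$, the bound of~\cite[Theorem~1]{yu} is
\begin{equation}\label{eq:known}
\begin{gathered}
\cL(\w^T)-\cL^*\le\frac{\rho}{2}\,\frac{\nu}{T+\varsigma},\\
\nu=\max\Big\{\theta(\varsigma+1),\ \frac{4\rho\Gamma_1\varpi^2+2\Gamma_2\varpi}{\mu\varpi-1}\Big\}.
\end{gathered}
\end{equation}
Its proof applies~\cite[Lemma~2]{yu} in every round, and that lemma assumes
\begin{equation}\label{eq:oldstep}
\eta_t<\frac{1}{2\rho},\qquad\gamma_t\le1.
\end{equation}

\subsection{Related Convergence Analyses}

The argument of~\cite{yu} resembles the FedAvg analysis of Li et al.~\cite{li}, who use $\Gamma_1$ to measure heterogeneity when clients take several local steps. The closing induction in both papers is a form of Chung's lemma~\cite{chung}. We keep that induction.

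The one-step inequality we use is classical. See Nesterov~\cite[Theorem~2.2.7]{nesterov}, Beck and Teboulle~\cite[Lemma~2.3]{beck}, and the recent account of Paik et al.~\cite{paik}, who stress that its reference point is arbitrary. Analyzing gradient steps on a loss plus a vanishing multiple of a second loss is also standard, under the name \emph{iterative regularization}~\cite{solodov,samadi,shtern}. Related federated methods appear in~\cite{ebrahimi}. For a quadratic regularizer, Kokurin~\cite{kokurin} bounds the distance to the solution by a multiple of the regularization weight, which is the phenomenon behind our Theorem~\ref{thm:fast}. What we add is the observation that these ideas replace nearly all of the proof of Eq.~\eqref{eq:known} and improve its conclusion. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering\footnotesize
\caption{The two proofs of the convergence theorem.}
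\label{tab:comparison}
\begin{tabular}{|l|c|c|}
\hline
 & Yu et al.~\cite{yu} & This paper\\ \hline
Auxiliary lemmas & 2 & 0\\ \hline
Displayed lines & about 60 & under 10\\ \hline
Each $\cL_i$ convex and smooth & used & not used\\ \hline
$\Fs$ strongly convex & used & not used\\ \hline
$\Gamma_1$ in the bound & yes & no\\ \hline
\end{tabular}
\end{table}

\section{Our Method}

Round $t$ of Eq.~\eqref{eq:update} is a gradient step of size $\eta_t$ on
\[
h=\cL+\gamma_t\Fs .
\]
Expanding $\|\w^{t+1}-\w^*\|^2$ produces an inner product and a squared gradient. Strong convexity controls the first by $h(\w^*)-h(\w^t)$, and smoothness controls the second by $h(\w^t)-h(\w^{t+1})$. The two differences carry the same coefficient, so $h(\w^t)$ cancels.

What remains is $h(\w^*)-h(\w^{t+1})$. This is at most $\gamma_t\Gamma_2$, because no model improves on $\w^*$ in $\cL$ and none improves on it by more than $\Gamma_2$ in $\Fs$. The individual clients never enter the calculation, so neither does $\Gamma_1$.

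\section{Theoretical Performance Analysis}

All statements concern the iteration in Eqs.~\eqref{eq:update}--\eqref{eq:schedule}. They cover any fairness metric whose losses meet the assumptions. Each assumption below is implied by the one with the same number in~\cite{yu}.

\begin{assumption}\label{as:convex}
$\cL$ is $\mu$-strongly convex with $\mu>0$, $\cF$ and $\Fs$ are convex, and all three are $\rho$-smooth. Appendix~\ref{app:details} gives the definitions.
\end{assumption}

\begin{assumption}\label{as:bounded}
The iterates satisfy $\|\nabla\cL(\w^t)\|^2\le R$.
\end{assumption}

\begin{assumption}\label{as:close}
The iterates satisfy $\|\nabla\Fs(\w^t)-\nabla\cF(\w^t)\|<\epsilon$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:convex} hold, let $\varpi>1/\mu$, and let
\begin{equation}\label{eq:step}
\rho\,\eta_1(1+\gamma_1)\le1,
\end{equation}
which is weaker than Eq.~\eqref{eq:oldstep}. Then for every $T\ge1$,
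\begin{gather*}
\cL(\w^T)-\cL^*\le\frac{\rho}{2}\,\frac{\nu_0}{T+\varsigma},\\
\nu_0=\max\Big\{\theta(\varsigma+1),\ \frac{2\Gamma_2\varpi}{\mu\varpi-1}\Big\}.
\end{gather*}
In particular, Eq.~\eqref{eq:known} holds, because $\nu_0\le\nu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:fair}
Let Assumptions~\ref{as:convex}--\ref{as:close} hold, let $\psi>\epsilon$, and let
\begin{equation}\label{eq:root}
\varsigma>\frac{\rho\varpi\sqrt R+\sqrt{(\rho\varpi)^2R+2(\psi-\epsilon)\psi\rho\varpi}}{2(\psi-\epsilon)}.
\end{equation}
Then $\cF(\w^{t+1})<\cF(\vv^{t+1})$ in every round with $\|\nabla\Fs(\w^t)\|\ge\psi$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fair}.
\end{proof}

\begin{theorem}\label{thm:fast}
Under the hypotheses of Theorem~\ref{thm:main}, put $K=\varpi\|\nabla\Fs(\w^*)\|/(\mu\varpi-1)$. Then for every $T\ge1$,
\[
\cL(\w^T)-\cL^*\le\frac{\rho}{2}\,\frac{\max\{\theta\varsigma(\varsigma+1),\,K^2\}}{(T+\varsigma-1)(T+\varsigma)}.
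\]
If $K>0$, the left-hand side is not $o(1/T^2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is our main result, and its proof does not depend on the other two. Theorem~\ref{thm:fair} contains~\cite[Theorem~2]{yu}, whose further conditions $\varpi>1/\mu$ and $\varsigma>\sqrt{\rho\varpi/2}$ are not needed. Its proof uses the same three error terms as the original and collects them in one integral.
\end{remark}

\section{Discussion and Limitations}\label{sec:discussion}

\myparatight{The bounded gradient assumption}Theorem~1 of~\cite{yu} also assumes $\|\nabla\cL(\w)\|^2\le R$. If this is required on all of $\mathbb{R}^d$, the theorem holds vacuously, since strong convexity gives $\|\nabla\cL(\w)\|\ge\mu\|\w-\w^*\|$. This conflict is well known~\cite{nguyen}. We therefore read the assumption along the iterates. Our Theorem~\ref{thm:main} does not use it in either form.

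\myparatight{A step-size condition is necessary}With that reading, Eq.~\eqref{eq:known} is false for unrestricted step sizes. Let every loss equal $\frac12\|\w\|^2$ and let $\|\w^1\|=1$. Then $\mu=\rho=\theta=1$, $\Gamma_1=\Gamma_2=0$, and
\[
\w^{t+1}=\big(1-\eta_t(1+\gamma_t)\big)\w^t .
\]
The factor lies in $(0,1)$ for large $t$, so the iterates and their gradients are bounded. Suppose $\eta_1(1+\gamma_1)\ge2$, as happens for $\varpi=4$ and $\varsigma=1$. At $T=2$ the excess loss is at least $\frac12$, while Eq.~\eqref{eq:known} would bound it by $\frac{\varsigma+1}{2(\varsigma+2)}<\frac12$. Thus the $1$ on the right of Eq.~\eqref{eq:step} cannot be raised to $2$.

For any $\varsigma>-1$, however, $\rho\eta_t(1+\gamma_t)\le1$ from some round $t_0$ on. Renumbering the rounds gives the first bound of Theorem~\ref{thm:main} for $T\ge t_0$, with $(t_0+\varsigma)\|\w^{t_0}-\w^*\|^2$ in place of $\theta(\varsigma+1)$.

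\myparatight{Scope}Like the proofs in~\cite{yu}, ours concern exact gradients, full participation, FedAvg aggregation and smooth convex losses. They do not cover the experiments of that paper, which use neural networks, mini-batches and a constant $\gamma$.

\section{Conclusion}

A round of \alg is one gradient step on one function. From this, its convergence theorem follows in a few lines, under weaker hypotheses and without the heterogeneity term. The same one-step inequality yields the sharp order $1/T^2$.

\onecolumn
\appendix

\subsection{Details of Assumption~\ref{as:convex}}\label{app:details}

A differentiable function $f$ is $\mu$-strongly convex if the left inequality below holds for all $\x,\y\in\mathbb{R}^d$, and $\rho$-smooth if the right one does:
\[
\frac{\mu}{2}\|\y-\x\|^2\le f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle\le\frac{\rho}{2}\|\y-\x\|^2 .
\]
Convexity is the left inequality with $\mu=0$. Taking $f=\cL$ shows that $\mu\le\rho$. For Theorems~\ref{thm:fair} and~\ref{thm:fast} only, we also use the standard fact that a convex $\rho$-smooth function satisfies $\|\nabla f(\x)-\nabla f(\y)\|\le\rho\|\x-\y\|$~\cite[Theorem~2.1.5]{nesterov}.

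In the proofs below, for a given round $t$, we write $s=t+\varsigma$, $\eta=\eta_t=\varpi/s$, $\gamma=\gamma_t=1/s$ and $\Delta_t=\|\w^t-\w^*\|^2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $h=\cL+\gamma\Fs$ and $\g=\nabla h(\w^t)$, so that $\w^{t+1}=\w^t-\eta\g$. The function $h$ is $\mu$-strongly convex and $\rho(1+\gamma)$-smooth. Since the schedules decrease, Eq.~\eqref{eq:step} gives $\mu\le\rho(1+\gamma)\le1/\eta$. Hence
\begin{equation}\label{eq:two}
h(\w^*)\ge h(\w^t)-\langle\g,\w^t-\w^*\rangle+\frac{\mu}{2}\Delta_t,
\qquad
h(\w^{t+1})\le h(\w^t)-\frac{\eta}{2}\|\g\|^2 .
\end{equation}
It follows that
\begin{align}
\Delta_{t+1}&=\Delta_t-2\eta\langle\g,\w^t-\w^*\rangle+\eta^2\|\g\|^2\notag\\
&\stackrel{(a)}{\le}(1-\mu\eta)\Delta_t+2\eta\big(h(\w^*)-h(\w^{t+1})\big)\label{eq:onestep}\\
&\stackrel{(b)}{\le}(1-\mu\eta)\Delta_t+2\eta\gamma\Gamma_2,\notag
\end{align}
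where $(a)$ uses each inequality of Eq.~\eqref{eq:two} multiplied by $2\eta$, and $(b)$ uses $h(\w^{t+1})\ge\cL^*+\gamma\Fs^*=h(\w^*)-\gamma\Gamma_2$.

We show by induction that $\Delta_t\le\nu_0/(t+\varsigma)$. For $t=1$ this holds by the definition of $\nu_0$. If it holds for $t$, then $1-\mu\eta\ge0$ and $2\Gamma_2\varpi\le(\mu\varpi-1)\nu_0$ give
\[
\Delta_{t+1}\le\Big(1-\frac{\mu\varpi}{s}\Big)\frac{\nu_0}{s}+\frac{(\mu\varpi-1)\nu_0}{s^2}=\frac{(s-1)\nu_0}{s^2}\le\frac{\nu_0}{s+1}.
\]
Finally, smoothness and $\nabla\cL(\w^*)=0$ give $\cL(\w^T)-\cL^*\le\frac{\rho}{2}\Delta_T\le\frac{\rho}{2}\frac{\nu_0}{T+\varsigma}$. \qed

\subsection{Proof of Theorem~\ref{thm:fair}}\label{app:fair}

The right-hand side of Eq.~\eqref{eq:root} is the positive root of $q(x)=(\psi-\epsilon)x^2-\rho\varpi\sqrt R\,x-\psi\rho\varpi/2$. Since $s\ge\varsigma$ exceeds this root,
\[
c:=1-\frac{\epsilon+\rho\eta\sqrt R}{\psi}-\frac{\rho\eta\gamma}{2}=\frac{q(s)}{\psi s^2}>0 .
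\]
Let $\g_0=\nabla\Fs(\w^t)$. The segment $\x_\tau=\vv^{t+1}-\tau\eta\gamma\g_0$, $0\le\tau\le1$, runs from $\vv^{t+1}$ to $\w^{t+1}$. By Assumption~\ref{as:close}, the Lipschitz bound on $\nabla\cF$ and Assumption~\ref{as:bounded},
\[
\|\nabla\cF(\x_\tau)-\g_0\|\le\epsilon+\rho\|\x_\tau-\w^t\|\le\epsilon+\rho\eta\sqrt R+\tau\rho\eta\gamma\|\g_0\| .
\]
Because $\|\g_0\|\ge\psi$, the average of the last expression over $\tau$ is at most $(1-c)\|\g_0\|$. The Cauchy--Schwarz inequality now gives
\[
\cF(\vv^{t+1})-\cF(\w^{t+1})=\eta\gamma\int_0^1\langle\nabla\cF(\x_\tau),\g_0\rangle\,d\tau\ge c\,\eta\gamma\|\g_0\|^2,
\]
which is positive. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Put $a=\mu\varpi$. Then $s\ge a>1$, since $\mu\eta\le1$. With $h$ as in Appendix~\ref{app:main}, we have $\nabla h(\w^*)=\gamma\nabla\Fs(\w^*)$, so strong convexity at $\w^*$ gives
\[
h(\w^*)-h(\w^{t+1})\le\gamma\|\nabla\Fs(\w^*)\|\sqrt{\Delta_{t+1}}-\frac{\mu}{2}\Delta_{t+1}.
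\]
Substitute this into Eq.~\eqref{eq:onestep} and multiply by $s^2$:
\[
s(s+a)\Delta_{t+1}\le s(s-a)\Delta_t+2(a-1)K\sqrt{\Delta_{t+1}}
\le s(s-a)\Delta_t+(a-1)\Big(s\Delta_{t+1}+\frac{K^2}{s}\Big),
\]
where the second step is the AM--GM inequality. In terms of $U_t=(t+\varsigma-1)(t+\varsigma)\Delta_t$, this yields
\[
U_{t+1}\le\frac{s-a}{s-1}\,U_t+\frac{a-1}{s}\,K^2\le\max\{U_t,K^2\},
\]
because the two coefficients are nonnegative and sum to at most $1$. The upper bound follows from $U_1=\theta\varsigma(\varsigma+1)$ and $\cL(\w^T)-\cL^*\le\frac{\rho}{2}\Delta_T$.

Now suppose that $\cL(\w^t)-\cL^*=o(1/t^2)$. Strong convexity gives $\|\w^t-\w^*\|=o(1/t)$. The gradients are Lipschitz, so $\nabla\cL(\w^t)=o(1/t)$ and $\nabla\Fs(\w^t)\to\nabla\Fs(\w^*)$. By Eq.~\eqref{eq:update},
\[
\w^T-\w^*=\sum_{t\ge T}(\w^t-\w^{t+1})=\sum_{t\ge T}\frac{\varpi}{t^2}\big(\nabla\Fs(\w^*)+o(1)\big)=\frac{\varpi}{T}\big(\nabla\Fs(\w^*)+o(1)\big).
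\]
The left-hand side is $o(1/T)$, so $\nabla\Fs(\w^*)=0$ and hence $K=0$. \qed

\end{document}
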